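# What Extra Storage Buys: The Tight Storage–Latency Trade-off for Edge Caching of Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distributed Mixture-of-Experts (MoE) inference, a token needs up to $K$ experts per layer and pays a dispatch latency for every server it contacts. Existing guarantees for caching co-activated experts concern the time saved over cloud inference, and they allow the latency to be arbitrarily far from optimal. We determine how well the latency itself can be approximated. Suppose that latencies obey the triangle inequality, that caches are large relative to one layer, and that an algorithm may use $\beta$ times the storage of the optimum, where $1+\varepsilon\le\beta\le K$. Unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time approximation ratio is $\Theta(Ke^{-\beta}+\log K)$. We also find the leading constants. For large $\beta$ below a transition at $\ln K-\ln\ln K$, the ratio is asymptotic to $Ke^{-\beta}$ in the SlimCaching model with symmetric links, and to $3Ke^{-\beta}$ for general metric latencies. Above the transition it is asymptotic to $\ln K$. The lower bounds come from a reduction built on graph products of finite groups. For networks with $h$ tiers, we remove the dependence on $K$: a $1+O(\varepsilon)$ storage factor and room for one more layer give an $O(h/\varepsilon^2)$-approximation.

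**Index Terms**—Edge AI, mixture-of-experts, expert caching, resource augmentation, hardness of approximation.

## I. Introduction

An MoE language model activates only a few experts for each token, but all of its experts must be stored somewhere. Chen, Chen, and Huang [1] proposed SlimCaching, in which edge servers cache the experts that a device cannot hold and the cloud supplies the rest. They identified co-activation as the feature that separates this problem from content caching. Experts on the same server share one uploaded hidden state, so the value of a cached expert depends on where its partners are.

The purpose of SlimCaching is low latency, but its guarantees concern the *reduction* in latency relative to the cloud. The two objectives have the same optimum and very different approximations. If the cloud takes 10 ms and the best placement takes 0.1 ms, a placement achieving half of the best reduction is about fifty times slower than necessary.

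For the latency itself, the natural baseline splits each request into $K$ separate requests and applies a data placement algorithm [6]. This discards co-activation and loses a factor of order $K$. An operator might hope to do better by using the joint activation statistics, by installing more storage, or both. We therefore ask: *How close to the optimal latency can an efficient placement algorithm come, and how does the answer change with the storage it is given?*

Our contributions are as follows.

- We prove that, with $\beta$ times the storage, it is NP-hard to beat the ratio $Ke^{-\beta}$ in the SlimCaching model with symmetric links, or $3Ke^{-\beta}$ for general metric latencies. A ratio of $(1-o(1))\ln K$ remains hard for all $\beta\le K$. Thus, at any fixed storage factor, joint statistics improve the worst-case ratio of the baseline by at most a constant factor.
- We give an algorithm that matches these bounds up to a constant factor. For large $\beta$ outside a bounded transition window, it also matches the leading constants. It exploits the fact that co-activation is confined to single layers, while a cache serves many layers.
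- For tiered networks, we give a deterministic algorithm that needs little extra storage and whose ratio is independent of $K$.

Section II reviews earlier work, and Section III gives the model. Section IV formulates the problem and states the lower bounds. Section V presents the algorithms and the resulting trade-off, and Section VI concludes. Full proofs are in the appendices.

## II. Related Works

1) *Expert placement:* SlimCaching [1] analyzes latency reduction through submodularity and supermodular curvature. Director [2] gives guarantees for an objective determined by per-expert token counts, and [3] studies serving experts whose popularity changes over time. Co-locating items that are requested together has been studied with heuristics, for experts [4] and for databases [5].

2) *Data placement:* The case $K=1$ is metric data placement. Baev, Rajaraman, and Swamy [6] gave a constant approximation, with room for one extra object when sizes differ. Etesami [7] obtained the ratio $1+2e$ for unit sizes. Hierarchical networks with unit sizes can be solved exactly [8]. These results charge each object separately.

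3) *Facility location:* In multi-commodity facility location [9], [10], clients request sets of commodities, and storage is priced rather than limited. The known approximation ratio is logarithmic in the number of commodities, and the matching hardness uses general opening costs. For one commodity, the trade-off $(\beta,1+2e^{-\beta})$ between opening and connection costs was developed in [11]–[13]. It is the closest predecessor of our result. Its hard instances have only the distances 1 and 3. They cannot give a bound that grows with $K$, since one server holding a whole layer would serve any request for that layer at distance at most 3.

4) *Techniques:* Our general algorithm combines threshold rounding [15], [16] with the filtering, clustering, and scaling methods of facility location [13], [14]. The first stage of our reduction adapts Feige's covering constructions [17]. The second stage uses finite versions of the right-angled buildings associated with graph products [19]–[21]. To our knowledge, their use to keep co-requested items from being gathered is new.

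## III. System Model

### A. Expert Caching Model

Let $\mathcal N=\{1,\dots,N\}$ be the edge servers, let $0$ be the cloud, and put $\mathcal N_0=\mathcal N\cup\{0\}$. Server $n$ has capacity $Q_n\ge0$, and the cloud stores every expert. Expert $i$ has size $b_i>0$. The experts of all models are partitioned into layers, and $W$ is the largest total size of a layer.

A placement $\mathbf X$ specifies the experts stored at each server. The *load* of a server is their total size.

### B. Per-token Inference Latency

A request $r$ occurs with probability $p_r$. It needs a nonempty set $S_r$ of at most $K$ experts from one layer, namely the activated experts missing from the device. Contacting node $n$ costs a dispatch latency $a_{r,n}\ge0$, and each output returned from $n$ costs $c_{r,n}\ge0$. Thus

$$T_r(\mathbf X)=\min_{\mu}\Big(\sum_{n\in\mu(S_r)}a_{r,n}+\sum_{i\in S_r}c_{r,\mu(i)}\Big),\tag{1}$$

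where $\mu$ assigns each expert in $S_r$ to a node storing it.

Put $d_{r,n}=a_{r,n}+c_{r,n}$. An instance is *metric* if

$$d_{r,n}\le d_{r,n'}+d_{r',n'}+d_{r',n}\tag{2}$$

for all nodes $n,n'$ and all requests $r,r'$ of the same layer. This covers the latencies in [1] whenever round-trip times obey the triangle inequality. It also covers servers that sum their outputs before replying, for which $c_{r,n}=0$.

An instance is *symmetric* if there is a metric $\operatorname{dist}$ on $\mathcal N_0$ such that a request of layer $\ell$ with associated server $n_r$ has

$$c_{r,n}=D_\ell\operatorname{dist}(n_r,n),\qquad a_{r,n}=\tau_\ell+c_{r,n}.\tag{3}$$

This is the SlimCaching model with symmetric links, hidden-state size $D_\ell$, and a common computing time $\tau_\ell\ge 0$. Symmetric instances are metric.

We omit the wireless access delay, which does not depend on $\mathbf X$. We also let each request use its best assignment, whereas [1] tries the associated server first and the cloud last. Our lower bounds hold under either rule.

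## IV. Problem Formulation and Characterization

### A. Problem Formulation

The latency minimization problem is

$$\mathcal P1:\quad \min_{\mathbf X}\ T(\mathbf X)=\sum_r p_rT_r(\mathbf X)\qquad\text{s.t. each server } n \text{ has load at most } Q_n.$$

Let $\mathrm{OPT}$ be its optimal value.

**Definition 1 (Optimal Ratio).** An instance is *$\Lambda$-deep* if every nonzero capacity is at least $\Lambda W\ln(2N)$. An *$(\alpha,\beta)$-algorithm* runs in polynomial time and, with probability at least $2/3$, returns a placement with loads at most $\beta Q_n$ and latency at most $\alpha\,\mathrm{OPT}$. For fixed $K$ and $\beta$, let $\alpha^*(K,\beta)$ be the infimum of all $\alpha$ for which, for some constant $\Lambda$, there is an $(\alpha,\beta)$-algorithm on $\Lambda$-deep instances.

We study $\alpha^*$ for both classes together, writing

$$\xi=1\ \text{ for symmetric instances},\qquad \xi=3\ \text{ for metric instances}.$$

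Our algorithms use the following relaxation, with all variables in $[0,1]$ and $x_{0,i}=1$:

$$\mathcal P2:\quad\min\sum_r p_rL_r,\qquad L_r=\sum_{n\in\mathcal N_0}\Big(a_{r,n}z_{r,n}+\sum_{i\in S_r}c_{r,n}y_{r,i,n}\Big),$$

$$\text{s.t.}\quad \sum_{n\in\mathcal N_0}y_{r,i,n}=1,\qquad y_{r,i,n}\le\min\{x_{n,i},z_{r,n}\},\qquad \sum_i b_ix_{n,i}\le Q_n\quad(n\in\mathcal N).$$

Its value is at most $\mathrm{OPT}$. For a set $C$ of nodes, $x_i(C)$ and $y_{r,i}(C)$ denote the corresponding sums over $n\in C$.

### B. Problem Characterization

We first prove hardness when users may contact only adjacent servers, and then remove this restriction.

**Definition 2 (Access System).** An access system is a bipartite graph without isolated vertices between users $U$ and servers $V$, in which each user $u$ requests a set $S_u$ of $k$ experts. A placement $Y$ is a set of server–expert pairs. It *$f$-covers* $u$ if at most $f$ servers adjacent to $u$ together hold $S_u$. A set of users is *intersecting* if every two of its members share a server.

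**Proposition 1.** Fix integers $m\ge2$ and $k\ge1$, and reals $\beta\ge1$ and $\zeta\in(0,1)$. There are an integer $R\le(m\beta k/\zeta)^{O(1)}$ and a polynomial reduction from 3SAT to access systems, with degrees and number of experts bounded by constants, that has the following properties.

1. Every intersecting set of users has a common server or contains at most a fraction $\zeta/(\beta k|V|)$ of $U$.
2. If the formula is satisfiable, some placement with $k$ experts per server $\min\{m,k\}$-covers every user.
3. Suppose that the formula is unsatisfiable. Let $Y$ be a random placement with $\mathbb E|Y|\le\beta k|V|$, and let $u$ be an independent uniform user. For every integer $f\ge1$,
$$\Pr[Y\ f\text{-covers }u]\le(mR+1)^f e^{-k(1-1/m)^f}+\zeta.\tag{4}$$
If $k=1$, then also
$$\Pr[\text{no server adjacent to }u\text{ holds its expert}]\ge(1-1/m)^{m\beta}-\zeta.\tag{5}$$

*Proof.* Servers encode the labels of a Label Cover instance. Random tags determine which experts are useful at which servers, and cyclic shifts of the labels equalize the loads. See Appendix A. ∎

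In a metric network, a user could bypass this construction by visiting one slightly more distant server at which all its experts have been gathered. To prevent this, we glue together many copies of the access system, so that each user belongs to $q$ copies.

Let $G$ be a finite group with elements $h_u$ ($u\in U$) of order $q$, which commute whenever their users share a server. Put

$$H_u=\langle h_u\rangle,\qquad A_n=\langle h_u: u\text{ adjacent to }n\rangle.$$

The *lifted graph* has users $(u,gH_u)$ and servers $(n,gA_n)$. For every edge $un$ and every $g\in G$, it joins $(u,gH_u)$ to $(n,gA_n)$. Each $g\in G$ indexes one copy of the access system.

**Proposition 2.** Fix integers $q\ge2$ and $\rho\ge1$, and a degree bound. Given an access system within this bound, one can construct in polynomial time a group $G$ of constant order and elements $h_u$ as above with the following property. For every lifted server $\hat n$, there are intersecting sets $Z_{\hat n}(g)\subseteq U$ ($g\in G$) such that:

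1. If $(u,gH_u)$ is within $\rho$ hops of $\hat n$, then $u\in Z_{\hat n}(g')$ for all but at most one $g'\in gH_u$.
2. If $(u,gH_u)$ is adjacent to $\hat n$, this holds for every $g'\in gH_u$.

*Proof.* Near $\hat n$, group elements behave like words in a graph product. The set $Z_{\hat n}(g)$ records the possible last letters of the word for $g$. See Appendix B. ∎

By Proposition 1, an intersecting set is negligible or lies in the neighborhood of one server. Hence, in all but one of a user's $q$ copies, a nearby server is no more useful than an adjacent one. This gives the lower bounds.

**Theorem 1.** Assume $\mathrm{NP}\ne\mathrm{RP}$.

1. For all $K\ge2$ and $\beta\ge1$, we have $\alpha^*(K,\beta)\ge\xi Ke^{-\beta}$.
2. For every $\varepsilon>0$, all sufficiently large $K$, and all $1\le\beta\le K$, we have $\alpha^*(K,\beta)\ge(1-\varepsilon)\ln K$.

Both bounds hold with experts of unit size.

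*Proof.* A lifted user requests its experts from all $q$ copies at once. The first bound takes $k=1$ and $q=K$. The second takes $q\approx\ln^2K$ and $k\approx K/q$. See Appendix C. ∎

## V. Proposed Algorithms

### A. Special Case: Tiered Networks

An *$h$-tier network* has a laminar family of *clusters* of edge servers, including $\mathcal N$ and all singletons. Each server lies in at most $h$ clusters. For $n\in\mathcal N$, the latencies $a_{r,n}$ and $c_{r,n}$ of a request $r$ depend only on the smallest cluster containing $n$ and $n_r$, and they do not decrease as this cluster grows. Cloud latencies are arbitrary.

*1) Algorithm design:* Fix $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. The algorithm first decides which clusters receive a copy of each expert. It then stores together all copies of one layer that belong to one cluster.

**Algorithm 1: Package Rounding**

1. Solve $\mathcal P2$.
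2. For each expert $i$, process the clusters from small to large. At cluster $C$, consider the maximal proper subclusters already marked for $i$, and call the rest of $C$ its *free part*. Mark $C$ for $i$ if its free part has $x_i$-mass at least $1-\varepsilon$, or if there are more than $1/\varepsilon$ such subclusters.
3. For each layer $\ell$ and cluster $C$, form the *package* $(\ell,C)$ of the experts of $\ell$ for which $C$ is marked.
4. Assign each nonempty package $(\ell,C)$ to one server in $C$ by rounding the fractional assignment of Appendix D.

*2) Approximation guarantee:* The following result needs no depth assumption.

**Theorem 2.** On $h$-tier networks, for every $K$, Algorithm 1 runs in deterministic polynomial time. Its loads are at most $(1+4\varepsilon)Q_n+W$, and its latency is at most $(6h/\varepsilon^2)\,\mathrm{OPT}$.

*Proof.* The marking rule adds few copies. It also ensures that every requested expert lies in a package whose dispatch latency can be charged to $\mathcal P2$. See Appendix D. ∎

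### B. General Case: Metric Networks

*1) Algorithm design:* Fix $t\ge0$ and $\gamma>1$, and put $\bar\gamma=\gamma/(\gamma-1)$. A server uses one random threshold for a whole layer, so experts that share it fractionally tend to be stored together. A repair step bounds the cost when the thresholds fail.

**Algorithm 2: Layer-wise Threshold Rounding**

1. Solve $\mathcal P2$. For each $r$ and $i\in S_r$, put
$$\bar d_{r,i}=\sum_n y_{r,i,n}d_{r,n},\qquad B_{r,i}=\{n\in\mathcal N_0:d_{r,n}\le\bar\gamma\,\bar d_{r,i}\}.$$
2. For each expert $i$, scan its balls $B_{r,i}$ in increasing order of $\bar d_{r,i}$. Keep a ball if it is disjoint from those already kept for $i$.
3. Draw independent uniform thresholds $\theta_{n,\ell}\in(0,1]$ for all nodes and layers. Store expert $i$ of layer $\ell$ at server $n$ if $\theta_{n,\ell}\le tx_{n,i}$.
4. If a ball $B$ kept for $i$ contains no copy of $i$, add one at a server $n\in B$ chosen with probability $x_{n,i}/x_i(B)$.

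*2) Approximation guarantee:*

**Theorem 3.** Suppose that $t+\gamma e^{-t/\gamma}<\beta$. Then

$$\alpha^*(K,\beta)\le\begin{cases}t+3\bar\gamma Ke^{-t}&\text{for metric instances},\\[2pt] t+\big((3\bar\gamma-2)K+6\bar\gamma\big)e^{-t}&\text{for symmetric instances}.\end{cases}$$

*Proof.* Experts served through the thresholds share their dispatches and cost at most $tL_r$ in expectation. Each expert needs a separate dispatch with probability at most $e^{-t}$. Independence between layers controls the loads. See Appendix E. ∎

Theorems 1 and 3 together give our main result.

**Theorem 4 (Storage–Latency Trade-off).** Assume $\mathrm{NP}\ne\mathrm{RP}$ and fix $\beta_0>1$. Uniformly over $K\ge2$ and $\beta_0\le\beta\le K$,

$$\alpha^*(K,\beta)=\Theta\big(Ke^{-\beta}+\ln K\big).$$

Moreover, let $K,\beta\to\infty$ with $\beta\le K$, and put $\beta_c=\ln K-\ln\ln K$. Then

$$\alpha^*(K,\beta)=\begin{cases}(\xi+o(1))\,Ke^{-\beta}&\text{if }\beta-\beta_c\to-\infty,\\[2pt](1+o(1))\ln K&\text{if }\beta-\beta_c\to+\infty.\end{cases}$$

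*Proof.* The lower bounds follow from Theorem 1, together with the trivial bound $\alpha^*\ge1$ for bounded $K$.

For the uniform upper bound, apply Theorem 3 with $t=0$ and $\gamma=(1+\beta_0)/2$ if $\beta\le3$. Otherwise use $\gamma=2$ and $t=\min\{\beta-3,\ln K\}$.

For the asymptotic upper bounds, let $s=\min\{\beta,\ln K\}$, $t=s-1/s$, and $\gamma=\sqrt s$. For large $s$ we have $\gamma e^{-t/\gamma}<1/s$, so Theorem 3 gives

$$\alpha^*(K,\beta)\le\ln K+(\xi+o(1))Ke^{-s}.$$

In the first regime, $s=\beta$ and $\ln K=o(Ke^{-s})$. In the second, $Ke^{-s}=o(\ln K)$. ∎

### C. Discussion of Proposed Algorithms and Solutions

**Remark 1 (Value of Storage).** In the first regime, each additional unit of $\beta$ divides the best achievable ratio by about $e$. Beyond the transition, even a $K$-fold increase in storage leaves the ratio asymptotically unchanged.

**Remark 2 (When Co-activation Matters).** If $a_{r,n}\le\lambda c_{r,n}$ everywhere, splitting requests loses a factor of at most $1+\lambda$. The lower bounds therefore concern systems dominated by per-contact costs, such as computing time, message overhead, or the return of one summed output.

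**Remark 3 (Small Networks).** Consider a symmetric instance in which the largest and smallest distances between distinct edge servers have ratio at most $\Delta\ge2$. By [23], one can sample an ultrametric with $O(\log\Delta)$ tiers that dominates $\operatorname{dist}$ and stretches each distance by $O(\log N)$ in expectation. Keep the cloud latencies and apply Theorem 2. For every $K$, this gives expected latency $O(\varepsilon^{-2}\log N\log\Delta)\,\mathrm{OPT}$ with loads at most $(1+4\varepsilon)Q_n+W$.

## VI. Concluding Remarks

We have shown that the optimal approximation ratio for the latency of Top-$K$ expert caching is $\Theta(Ke^{-\beta}+\log K)$, and we have found its leading constants on both sides of the transition. The hard networks are very large and highly branched. Tiered networks admit guarantees independent of $K$, so the topology decides whether co-activation can be exploited efficiently.

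When $\beta-\beta_c$ stays bounded, our bounds differ by a factor of at most $2+o(1)$. We have not determined the best dependence on $h$, or the ratio on general networks whose caches are small relative to a layer.

## Appendix A: Proof of Proposition 1

We use the following form of Label Cover hardness [17], [18]. An instance is a biregular bipartite graph with left side $\mathsf L$, together with a map $\pi_{v,w}:\mathbb Z_R\to[R']$ for every edge $vw$ with $v\in\mathsf L$. A labeling satisfies $vw$ if $\pi_{v,w}$ sends the label of $v$ to the label of $w$. For each fixed $\eta\in(0,1/2)$, 3SAT reduces to bounded-degree instances with $R,R'\le\eta^{-O(1)}$. Satisfiable formulas give instances in which all edges can be satisfied. Unsatisfiable formulas give instances in which at most a fraction $\eta$ can be satisfied.

Set

$$\eta=\Big(\frac{\zeta}{2(m\beta k+m^2)}\Big)^3,\qquad M=\Big\lceil\frac{2\beta k(mR)^4}{\zeta}\Big\rceil.$$

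**Construction.** The servers are the triples $(v,\lambda,\omega)\in\mathsf L\times\mathbb Z_R\times[M]^{k+1}$. We call $\omega=(\omega_0,\dots,\omega_k)$ the *tag*. The experts are the triples $(\sigma,j,s)\in\mathbb Z_R\times[k]\times[M]$. There is one user for each outcome of the following uniform choices:

- a shift $\sigma\in\mathbb Z_R$;
- a right vertex $w$ and $m$ independent neighbors $v_1,\dots,v_m$ of $w$;
- maps $\chi_1,\dots,\chi_k:[R']\to[m]$ and symbols $s_1,\dots,s_k\in[M]$;
- a vector in $[M]^{k+1}$ for each *slot* $(b,\lambda)\in[m]\times\mathbb Z_R$.

Slot $(b,\lambda)$ is *responsible* for $j\in[k]$ if $\chi_j(\pi_{v_b,w}(\lambda))=b$. Its tag $\omega$ is its vector with coordinate $j$ overwritten by $s_j$ for every $j$ for which it is responsible. Its server is $(v_b,\lambda+\sigma,\omega)$. The user is adjacent to the servers of its $mR$ slots and requests $(\sigma,j,s_j)$ for $j\in[k]$. All degrees are bounded by a constant.

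Each $v_b$ is uniform, and each tag is uniform given $\sigma$, $w$, the $v_b$, and the $\chi_j$. Hence the expected number of slots with a given server is $mR/|V|$.

**Item 1.** Coordinate 0 of a tag is never overwritten. Two distinct servers are therefore both adjacent to at most a fraction $(mR/|V|)(mR/M)$ of the users.

Let $Z$ be a nonempty intersecting set with no common server, and fix $u\in Z$. For each server $n$ of $u$, choose $u_n\in Z$ not adjacent to $n$. Every member of $Z$ is adjacent to some server $n$ of $u$ and to some server $n'\ne n$ of $u_n$. There are at most $(mR)^2$ such pairs. Thus $Z$ contains at most a fraction $(mR)^4/(M|V|)\le\zeta/(\beta k|V|)$ of the users.

**Item 2.** Let $\lambda^*$ satisfy all edges. At server $(v,\lambda,\omega)$, store the $k$ experts $(\lambda-\lambda^*(v),j,\omega_j)$. For a user and an index $j$, let $b=\chi_j(\lambda^*(w))$. Slot $(b,\lambda^*(v_b))$ is responsible for $j$, so its server holds $(\sigma,j,s_j)$. At most $\min\{m,k\}$ slots are used.

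**Item 3.** We first prove two estimates.

Call a user *stray* if the server of some slot holds its $j$-th expert although the slot is not responsible for $j$. The tag of a slot that is not responsible for $j$ is independent of $s_j$. Each pair in $Y$ therefore makes at most a fraction $mR/(M|V|)$ of the users stray, and

$$\Pr[u\text{ is stray}]\le\beta kmR/M\le\zeta/2.\tag{6}$$

Say that slots $(b,\lambda)$ and $(b',\lambda')$ *clash* if $b\ne b'$ and $\pi_{v_b,w}(\lambda)=\pi_{v_{b'},w}(\lambda')$. Given $F:\mathsf L\times\mathbb Z_R\to[0,1]$, put $F(v)=\sum_\lambda F(v,\lambda)$, and let $\bar F$ be the mean of $F(v)$. We claim that

$$\mathbb E\min\Big\{1,\sum_{\text{clashing pairs}}F(v_b,\lambda)F(v_{b'},\lambda')\Big\}\le(m\bar F+m^2)\eta^{1/3}.\tag{7}$$

Let $B=\eta^{-1/3}$. Some $F(v_b)$ exceeds $B$ with probability at most $m\bar F/B$. Give every left vertex a label distribution, assigning probability at least $F(v,\lambda)/B$ to $\lambda$ whenever $F(v)\le B$. Label the left vertices from these distributions. Label each right vertex by projecting a fresh sample from a random neighbor. The expected fraction of satisfied edges is at most $\eta$. Hence, on the event that all $F(v_b)\le B$, each pair $b\ne b'$ contributes at most $B^2\eta$ to the expected sum. This proves (7).

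If $F$ is random, independent of $w$ and the $v_b$, and $\mathbb E\bar F\le\beta k$, then the bound in (7) averages to at most $\zeta/2$.

*Proof of (4).* Condition on $Y$ and $\sigma$. Call a server *active* if it holds an expert with first coordinate $\sigma$, and call a slot active if its server is. Let $F(v,\lambda)$ be the fraction of tags $\omega$ for which $(v,\lambda+\sigma,\omega)$ is active. Then $\mathbb E\bar F\le\mathbb E|Y|/|V|\le\beta k$.

Clashing slots are responsible for disjoint sets of indices. Their tags are therefore independent and uniform given $w$, the $v_b$, and the $\chi_j$. By (7), two active slots clash with probability at most $\zeta/2$.

Now fix $w$, the $v_b$, and a clash-free set of at most $f$ slots. Slots in this set with the same projection have the same $b$. So, independently for each $j$, none of them is responsible for $j$ with probability at least $(1-1/m)^f$. By a union bound, the probability that some such set is responsible for all indices is at most the first term of (4).

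Suppose that a user is $f$-covered and not stray. Choose one slot for each server of a minimal cover. These slots are active and together responsible for all indices, so one of the two preceding events occurs. Adding (6) gives (4).

*Proof of (5).* Let $k=1$, and condition on $Y$, $\sigma$, and $s_1$. Call slot $(b,\lambda)$ *armed* if $(v_b,\lambda+\sigma,(\omega_0,s_1))$ holds $(\sigma,1,s_1)$, where $\omega_0$ is coordinate 0 of its vector. Let $F(v,\lambda)$ be the fraction of values $\omega_0$ for which this holds at $v_b=v$. Again $\mathbb E\bar F\le\beta$.

Given $w$ and the $v_b$, slots are armed independently of one another and of $\chi_1$. The number $I$ of armed slots has $\mathbb EI\le m\beta$. By (7), two armed slots clash with probability at most $\zeta/2$. When none clash, no armed slot is responsible with probability at least $(1-1/m)^I$ over $\chi_1$. By Jensen's inequality,

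$$\Pr[\text{no armed slot is responsible}]\ge(1-1/m)^{m\beta}-\zeta/2.$$

On this event, an adjacent server can hold the expert only if the user is stray. With (6), this gives (5). ∎

## Appendix B: Proof of Proposition 2

**Graph products.** Given a finite graph, let $\Gamma$ have one generator $e_u$ per vertex, with relations $e_u^q=1$ and $e_ue_{u'}=e_{u'}e_u$ for adjacent $u,u'$. A *syllable* is a nontrivial power of a generator, and the length of a word is its number of syllables. We use two results of Green [19]; see also [20].

- *Normal form.* A word is shortest for its element if and only if any two syllables of the same generator are separated by a syllable of a different, nonadjacent generator. Two shortest words for one element differ by swaps of consecutive syllables with adjacent generators.
- *Residual finiteness.* For every finite $\Omega\subseteq\Gamma$, some homomorphism from $\Gamma$ to a finite group is injective on $\Omega$.

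Let $\operatorname{Last}(w)$ be the set of $u$ such that some shortest word for $w$ ends in a power of $e_u$. The normal form has two consequences.

(a) *The members of $\operatorname{Last}(w)$ are pairwise adjacent.* For distinct members $u,u'$, the final $u$-syllable and the final $u'$-syllable occur in opposite orders in two shortest words. They must have been swapped at some point.

(b) *At most one element $w'$ of a coset $w\langle e_u\rangle$ has $u\notin\operatorname{Last}(w')$.* Take a shortest word for such a $w'$. Its final $u$-syllable, if any, is followed by a syllable of a nonadjacent generator, since otherwise it could be moved to the end. Appending a nontrivial power of $e_u$ therefore gives a shortest word. Hence $u\in\operatorname{Last}(w'')$ for every other element $w''$ of the coset.

**The finite group.** Let $D$ bound the degrees of the access system. For a server $n$, let $U_n$ be the set of users within $\rho$ hops of $n$. Let $\Gamma_n$ be the graph product on $U_n$, where two users are adjacent if they share a server. Let $\Omega_n\subseteq\Gamma_n$ consist of the elements of length at most $\rho D+1$.

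Choose a homomorphism $\psi_n$ from $\Gamma_n$ to a finite group that is injective on $\Omega_n$. Since $|U_n|$ is bounded, only finitely many graphs occur up to isomorphism. Thus the $\psi_n$ can be read from a fixed table, and all can be taken to have values in one fixed symmetric group $G_0$.

Greedily color the servers with a constant number of colors, so that servers of the same color are more than $2\rho+2$ hops apart. Let $G$ be the direct product of one copy of $G_0$ per color. In the coordinate of a given color, set $h_u=\psi_n(e_u)$ if $u\in U_n$ for a server $n$ of that color, and $h_u=1$ otherwise. There is at most one such $n$.

If $u\in U_n$ and $u'\in U_{n'}$ share a server, and $n,n'$ have the same color, then $n=n'$. Hence the elements of users sharing a server commute in every coordinate. Also $h_u^q=1$. It follows that $e_u\mapsto h_u$ defines a homomorphism $\phi_n:\Gamma_n\to G$. One coordinate of $\phi_n$ is $\psi_n$, so $\phi_n$ is injective on $\Omega_n$. In particular, every $h_u$ has order exactly $q$.

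**The intersecting sets.** Fix a lifted server $\hat n=(n,g_0A_n)$ and the representative $g_0$. Set

$$Z_{\hat n}(g)=\begin{cases}\operatorname{Last}(w)&\text{if }g=g_0\phi_n(w)\text{ with }w\in\Omega_n,\\ \emptyset&\text{otherwise}.\end{cases}$$

This is well defined by injectivity, and it is intersecting by (a).

Suppose that a path of at most $\rho$ hops leads from $\hat n$ to $(u,gH_u)$, through servers lying over $n=n_1,n_2,\dots,n_p$. Then $g\in g_0A_{n_1}\cdots A_{n_p}$. Each $A_{n_j}$ is abelian and is generated by the elements of at most $D$ users, all in $U_n$. So $g=g_0\phi_n(w)$ for some $w$ of length at most $\rho D$. The coset $w\langle e_u\rangle$ lies in $\Omega_n$ and corresponds bijectively to $gH_u$. Item 1 now follows from (b).

Finally, if $g\in g_0A_n$, its word $w\in\Omega_n$ involves only users adjacent to $n$. For these $g$, enlarge $Z_{\hat n}(g)$ to the set of all users adjacent to $n$. The sets remain intersecting, item 1 is preserved, and item 2 follows. ∎

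## Appendix C: Proof of Theorem 1

Fix $K$, $\beta$, $\Lambda$, and a rational $\varepsilon\in(0,1/2)$. The parameters $m,k,q,\zeta$, with $kq\le K$, are chosen below. Put $\delta=\varepsilon/(2K)$ and $\rho=\lceil3K/\delta\rceil$. Apply Proposition 1 and then Proposition 2.

**The instance.** Every vertex of the lifted graph becomes an edge server, and the lifted users have capacity zero. Let $\operatorname{dist}$ be the hop distance truncated at $\rho+1$, with the cloud at distance $\rho+1$ from every other node.

There are $J$ layers. Each has its own unit-size experts $(i,g)$, where $i$ is an expert of the access system and $g\in G$. For each layer, every lifted user $(u,gH_u)$ issues a request for

$$\{(i,g'):i\in S_u,\ g'\in gH_u\}.$$

This set consists of $q$ *bundles*, one for each $g'$. All requests are equally likely.

Server $(n,gA_n)$ has capacity $Jk|A_n|$, so the total capacity is $Jk|V||G|$. Taking $J=\lceil\Lambda W\ln(2N)\rceil$ makes the instance $\Lambda$-deep, and its size is polynomial. The latencies are

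$$(a_{r,n},c_{r,n})=\begin{cases}\big(\operatorname{dist}(n_r,n),\ 0\big)&\text{for }\xi=3,\\[2pt] \big(1+\delta\operatorname{dist}(n_r,n),\ \delta\operatorname{dist}(n_r,n)\big)&\text{for }\xi=1.\end{cases}$$

**Satisfiable formulas.** In every layer, store $(i,g)$ at $(n,gA_n)$ whenever the placement of Proposition 1 stores $i$ at $n$. This meets the capacities exactly. Each request is served by at most $\min\{m,k\}$ adjacent servers, so

$$\mathrm{OPT}\le\min\{m,k\}+\varepsilon.\tag{8}$$

**Unsatisfiable formulas.** Let $\mathbf X$ have loads at most $\beta Q_n$. Whenever $Z_{\hat n}(g)$ is nonempty and has a common server, fix one such server $P(\hat n,g)\in V$.

For each layer $\ell$ and each $g\in G$, we define a placement $Y_{\ell,g}$ of the access system and a set $E_{\ell,g}$ of exceptional users. Consider each copy of an expert $(i,g)$ of layer $\ell$, say at $\hat n$. If $P(\hat n,g)$ is defined, put $i$ at $P(\hat n,g)$ in $Y_{\ell,g}$. Otherwise, add $Z_{\hat n}(g)$ to $E_{\ell,g}$.

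Choose $\ell$, $g$, and $u$ independently and uniformly. This is the same as choosing a uniform request and a uniform bundle of it. The expected number of copies considered for $(\ell,g)$ is at most $\beta k|V|$. By item 1 of Proposition 1,

$$\mathbb E|Y_{\ell,g}|\le\beta k|V|,\qquad \Pr[u\in E_{\ell,g}]\le\zeta.\tag{9}$$

Fix an optimal assignment for each request. A request that uses a node at distance greater than $\rho$ has latency at least $3K$. Call every other request *near*. Suppose that a near request uses $\nu_1$ adjacent servers and $\nu_2$ other servers. The lifted graph is bipartite, so the latter are at least three hops away, and

$$T_r(\mathbf X)\ge\nu_1+\xi\nu_2.\tag{10}$$

Call its bundle $g$ *spoiled* if $u\notin Z_{\hat n}(g)$ for some server $\hat n$ that the request uses. By Proposition 2, at most $\nu_2$ bundles are spoiled.

If $g$ is not spoiled and $u\notin E_{\ell,g}$, then for every $\hat n$ supplying an expert of this bundle, $P(\hat n,g)$ is defined and adjacent to $u$. Therefore,

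$$g\text{ not spoiled and }u\notin E_{\ell,g}\ \Longrightarrow\ Y_{\ell,g}\ \ (\nu_1+\nu_2)\text{-covers }u.\tag{11}$$

**First bound.** Take $k=1$ and $q=K$. Call a bundle *bad* if $u\notin E_{\ell,g}$ and no server adjacent to $u$ holds its expert in $Y_{\ell,g}$. By (11), every bad bundle of a near request is spoiled. By (10), and since other requests cost at least $3K$, every request has latency at least $\xi$ times its number of bad bundles. From (5) and (9),

$$T(\mathbf X)\ge\xi K\big((1-1/m)^{m\beta}-2\zeta\big).$$

The ratio of this bound to the bound in (8) tends to $\xi Ke^{-\beta}$ as $m\to\infty$ and $\zeta,\varepsilon\to0$.

**Second bound.** Let $\beta\le K$, and take

$$m=\lceil1/\varepsilon\rceil,\quad q=\lceil\ln^2K\rceil,\quad k=\lfloor K/q\rfloor,\quad \zeta=1/K,\quad f=\lfloor(1-\varepsilon)(m-1)\ln k\rfloor.$$

Keep $\varepsilon$ fixed and let $K$ grow. Then $R\le K^{O(1)}$. Since $(1-1/m)^{m-1}\ge1/e$, we have $k(1-1/m)^f\ge k^\varepsilon$. The right side of (4) is therefore at most $\exp(O(\ln^2K)-k^\varepsilon)+\zeta=o(1)$, uniformly in $\beta$.

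With (9), only an $o(1)$ fraction of all bundles have $u$ exceptional or $f$-covered. A request of latency at most $f$ is near and uses at most $f$ servers. By (11), at least a fraction $1-f/q=1-o(1)$ of its bundles are of this kind. So only an $o(1)$ fraction of the requests have latency at most $f$, and $T(\mathbf X)\ge(1-o(1))f$. The ratio to the bound in (8) is at least $(1-O(\varepsilon))\ln K$ for large $K$. Rescaling $\varepsilon$ gives the stated value.

In either case, suppose that an $(\alpha,\beta)$-algorithm has a smaller ratio. Run it, and accept if its output respects the enlarged capacities and has latency at most $\alpha$ times the bound in (8). This test takes polynomial time because $K$ is fixed. It decides 3SAT with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix D: Proof of Theorem 2

**Storage.** Fix an expert $i$ and a cluster $C$, and consider the marked clusters contained in $C$. Their free parts are disjoint, so at most $x_i(C)/(1-\varepsilon)$ of them meet the mass condition. In their inclusion forest, all leaves meet the mass condition, and every cluster that fails it has at least $1/\varepsilon+1$ children. The clusters that fail it therefore number at most $\varepsilon$ times the leaves. Hence $C$ contains at most $\kappa x_i(C)$ marked clusters, where

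$$\kappa=\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon.$$

Because the clusters are laminar, this is Hall's condition for assigning one unit from each marked cluster to its servers, with capacity $\kappa x_{n,i}$ at server $n$. A maximum flow gives such an assignment $w_{i,C,n}$.

Spread package $(\ell,C)$ by giving server $n$ the volume $\sum_i b_iw_{i,C,n}$, summed over the experts of the package. The total volume at $n$ is at most $\kappa Q_n$. By Shmoys and Tardos [22], a fractional assignment of jobs of size at most $W$ can be rounded in polynomial time, within its support, so that each load grows by at most $W$. This is Step 4, and it proves the storage bound.

**Latency.** Fix a request $r$ of layer $\ell$, and let $\bar a=\sum_na_{r,n}z_{r,n}$. Send expert $i$ to the cloud if $y_{r,i,0}\ge\varepsilon/4$. The cloud dispatch then costs at most $4\bar a/\varepsilon$, and each return from the cloud costs at most $4/\varepsilon$ times its fractional cost.

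For any other $i\in S_r$, let $C$ be the smallest cluster containing $n_r$ with $y_{r,i}(C)\ge1-\varepsilon/2$. Let $a(C)$ and $c(C)$ be the largest dispatch and return latencies of $r$ within $C$. By the minimality of $C$, edge servers with latencies at least $a(C)$ and $c(C)$ carry $y_{r,i}$-mass at least $\varepsilon/4$. This also holds when $C=\{n_r\}$. Thus

$$a(C)\le\frac{4\bar a}{\varepsilon},\qquad c(C)\le\frac4\varepsilon\sum_nc_{r,n}y_{r,i,n}.\tag{12}$$

If $C$ is marked for $i$, put $C_i=C$. Otherwise its free part has $y_{r,i}$-mass less than $1-\varepsilon$. Its at most $1/\varepsilon$ maximal marked subclusters then carry mass at least $\varepsilon/2$, so one of them, $C_i$, has $y_{r,i}(C_i)\ge\varepsilon^2/2$.

Send $i$ to the server holding package $(\ell,C_i)$. This server lies in $C$, so (12) bounds the return cost.

At most $h$ of the distinct clusters $C_i$ contain $n_r$. By (12), their dispatches cost at most $4h\bar a/\varepsilon$ in total. In any other $C_i$, all servers have the same dispatch latency, and $\sum_{n\in C_i}z_{r,n}\ge\varepsilon^2/2$. Its dispatch therefore costs at most $(2/\varepsilon^2)\sum_{n\in C_i}a_{r,n}z_{r,n}$. Each server lies in at most $h$ clusters, so these dispatches total at most $2h\bar a/\varepsilon^2$.

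Since $4/\varepsilon\le2/\varepsilon^2$, adding the bounds gives $T_r(\mathbf X)\le(6h/\varepsilon^2)L_r$. ∎

## Appendix E: Proof of Theorem 3

**Expected storage.** By Markov's inequality, $x_i(B_{r,i})\ge y_{r,i}(B_{r,i})\ge1/\gamma$. A kept ball $B$ containing the cloud needs no repair. Any other kept ball needs repair with probability

$$\prod_{n\in B}\big(1-\min\{1,tx_{n,i}\}\big)\le e^{-t/\gamma}.$$

The balls kept for $i$ are disjoint. Hence server $n$ stores $i$ with probability at most $\beta'x_{n,i}$, where $\beta'=t+\gamma e^{-t/\gamma}<\beta$. Its expected load is at most $\beta'Q_n$.

**Expected latency.** Fix a request $r$ of layer $\ell$. Assign $i\in S_r$ to any node with $\theta_{n,\ell}\le ty_{r,i,n}$, if there is one. Such a node stores $i$. Node $n$ is used in this way for $i$ with probability at most $ty_{r,i,n}$. It is used in this way for any expert only if $\theta_{n,\ell}\le tz_{r,n}$. These assignments therefore cost at most $tL_r$ in expectation.

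Expert $i$ remains unassigned with probability at most $e^{-t}$. Its ball meets a kept ball $B_{r',i}$ with $\bar d_{r',i}\le\bar d_{r,i}$, and after Step 4 that ball contains a copy of $i$. By (2), this copy can be used at cost at most $3\bar\gamma\bar d_{r,i}$. Since $y_{r,i,n}\le z_{r,n}$, we have $\bar d_{r,i}\le L_r$. Thus

$$\mathbb E\,T_r(\mathbf X)\le\big(t+3\bar\gamma Ke^{-t}\big)L_r.$$

In a symmetric instance, (2) holds with $2\tau_\ell$ subtracted from its right side. Also $\bar d_{r,i}=\tau_\ell+2\bar c_i$, where $\bar c_i=\sum_nc_{r,n}y_{r,i,n}$. The same copy therefore costs at most $(3\bar\gamma-2)\tau_\ell+6\bar\gamma\bar c_i$. We have $\sum_i\bar c_i\le L_r$, and $\tau_\ell\le L_r$ because $\sum_nz_{r,n}\ge1$. This gives the second ratio in expectation.

**Meeting the capacities.** Servers of capacity zero store nothing. The load of any other server is a sum, over the layers, of independent variables in $[0,W]$. By the Chernoff bound, it exceeds $\beta Q_n$ with probability at most

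$$\exp\Big(-\frac{(\beta-\beta')^2Q_n}{2\beta W}\Big).$$

Given $\varepsilon\in(0,1)$, choose the constant $\Lambda$ so large that these probabilities sum to at most $\varepsilon/4$ on every $\Lambda$-deep instance. By Markov's inequality, the latency is at most $1+\varepsilon$ times its expected bound with probability at least $\varepsilon/2$. Both requirements therefore hold with probability at least $\varepsilon/4$. Repeat the rounding $O(1/\varepsilon)$ times and return the best placement within the enlarged capacities. Letting $\varepsilon\to0$ proves the theorem. ∎

## References

[1] Q. Chen, X. Chen, and K. Huang, "SlimCaching: Edge caching of mixture-of-experts for distributed inference," arXiv:2507.06567, 2025.

[2] Q. Liu et al., "Director: Accelerating distributed MoE serving via online proactive expert placement," arXiv:2607.08782, 2026.

[3] Z. Huang, Q. Lou, and T. Xiao, "Mixture-of-experts serving," arXiv:2607.17880, 2026.

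[4] R. Gulhane, Q. Anthony, and B. Millidge, "Expert coupling in MoE pretraining: Reducing all-to-all overhead with correlated placement and token shuffling," arXiv:2610.09372, 2026.

[5] K. A. Kumar, A. Deshpande, and S. Khuller, "Data placement and replica selection for improving co-location in distributed environments," arXiv:1302.4168, 2013.

[6] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, vol. 38, 2008.

[7] S. R. Etesami, "An improved $(1+2e)$-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[8] M. R. Korupolu, C. G. Plaxton, and R. Rajaraman, "Placement algorithms for hierarchical cooperative caching," *J. Algorithms*, vol. 38, 2001.

[9] R. Ravi and A. Sinha, "Multicommodity facility location," in *Proc. SODA*, 2004.

[10] J. Castenow, B. Feldkord, T. Knollmann, M. Malatyali, and F. Meyer auf der Heide, "The online multi-commodity facility location problem," in *Proc. SPAA*, 2020.

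[11] S. Guha and S. Khuller, "Greedy strikes back: Improved facility location algorithms," *J. Algorithms*, vol. 31, 1999.

[12] K. Jain, M. Mahdian, and A. Saberi, "A new greedy approach for facility location problems," in *Proc. STOC*, 2002.

[13] J. Byrka and K. Aardal, "An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem," *SIAM J. Comput.*, vol. 39, 2010.

[14] D. B. Shmoys, É. Tardos, and K. Aardal, "Approximation algorithms for facility location problems," in *Proc. STOC*, 1997.

[15] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

[16] C. Chekuri and A. Ene, "Submodular cost allocation problem and applications," in *Proc. ICALP*, 2011.

[17] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, 1998.

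[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[19] E. R. Green, *Graph Products of Groups*, Ph.D. thesis, University of Leeds, 1990.

[20] T. Hsu and D. T. Wise, "On linear and residual properties of graph products," *Michigan Math. J.*, vol. 46, 1999.

[21] M. W. Davis, "Buildings are CAT(0)," in *Geometry and Cohomology in Group Theory*, Cambridge University Press, 1998.

[22] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[23] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.
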